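# Minimax adaptive manifold estimation with arbitrary outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divol showed that a $d$-dimensional submanifold with positive reach can be estimated at the minimax Hausdorff rate $(\ln n/n)^{2/d}$ without knowing the parameters of the model. One outlier is enough to break his estimator. We construct an estimator with no tuning parameter whose risk is of order $((k+\ln n)/n)^{2/d}$ when an adversary inspects the sample and adds $k$ arbitrary points. This rate is minimax. The estimator knows neither $k$ nor the dimension, the reach or the density bounds, and the bound is uniform over the model and nonasymptotic. It also holds under diffuse clutter of unknown law that outnumbers the sample by a polynomial factor. We then show that this adaptivity is impossible if points can be replaced instead of added, and we determine what an unknown dimension costs in tolerance to clutter.

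## 1 Introduction

A basic task in geometric inference is to recover a $d$-dimensional submanifold $M\subset\mathbb R^D$, $1\le d<D$, from a random point cloud, with the error measured by the Hausdorff distance $d_H$. The usual model $\mathcal Q=\mathcal Q^d_{\tau_{\min},f_{\min},f_{\max}}$ contains the laws $\mu$ that have a density between $f_{\min}>0$ and $f_{\max}$ on a compact connected $\mathcal C^2$ submanifold without boundary, of reach at least $\tau_{\min}$. Its minimax risk is of order $(\ln n/n)^{2/d}$ [GPVW12, KZ15].

Divol [Div20, Theorem 6.2] attained this rate without knowing $d,\tau_{\min},f_{\min}$ or $f_{\max}$. For $d\ge2$, and for $n$ above a threshold that depends on $\mu$, his estimator has risk at most
$$\frac{c_0}{\tau_{\min}}\Big(\frac{\ln n}{\alpha_df_{\min}n}\Big)^{2/d},\tag{1.1}$$
where $c_0$ is numerical and $\alpha_d$ is the volume of the unit ball of $\mathbb R^d$. That estimator contains every observation, so a single stray point ruins it. This is identified in [Div20, Section 8] as the main limitation of the method.

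It is not obvious that adaptivity and robustness can coexist. Stray points can be read as a sample from a thin tentacle of $M$, and an estimator that knows neither the reach nor the density must be able to reconstruct tentacles. Our starting point is that a true tentacle leaves a hole at its base, whereas adding points cannot make a hole.

We consider a cloud $\mathcal X$ generated in two steps.

1. First, $n+m$ independent points are drawn. With probability $n/(n+m)$, a point is an *inlier*, of law $\mu\in\mathcal Q$. Otherwise it is a *clutter point*, of unknown law $\nu$ with Lebesgue density at most $b$. Both laws are supported in the ball $\mathcal B(0,R)$.
2. An adversary, who sees everything and may randomize, moves each inlier by at most $\gamma=\eta(\ln n/n)^{2/d}$. It then adds $k$ *outliers* anywhere in $\mathbb R^D$.

Here $n\ge2$ and $m\ge0$ are reals with an integer sum. We observe only the unordered cloud of $N=n+m+k$ points, counted with multiplicity. The clean model is the case $m=k=\eta=0$, and the noise level $\gamma$ is the one allowed in [Div20, Section 5].

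We call $(d,D,\tau_{\min},f_{\min},f_{\max},\eta,b,R)$ *the parameters*. The risk of an estimator is
$$\mathcal R_{n,m,k}(\hat M)=\sup\ \mathbb E\big[d_H(\hat M,M)\wedge 2R\big],$$
where the supremum is over $\mu$, $\nu$ and the adversary. For our estimator, the truncation has no effect when $\mathcal X\subset\mathcal B(0,R)$. For $1\le j<D$, put
$$m_j(n)=n\,(n/\ln n)^{2(D-j)/j}.$$

**Theorem 1.1.** *There is an estimator $\hat M$, which depends only on the cloud and is computable in polynomial time for fixed $D$, with the following property. For every value of the parameters there are $c,C>0$ such that, for all $n\ge2$, $k\ge0$ and $m\le c\,m_{D-1}(n)$,*
$$\mathcal R_{n,m,k}(\hat M)\le C\Big(\frac{k+\ln n}{n}\Big)^{2/d}.\tag{1.2}$$

For $k\le n$ and nondegenerate parameters, no estimator has a better rate, even if it knows $k$ and the parameters (Proposition 5.1). Unlike (1.1), the bound (1.2) is uniform in $\mu$ and holds for every $n$. For a fixed $\mu$, we also obtain (1.1) with $k+\ln n$ in place of $\ln n$, still with a numerical constant and now for all $d\ge1$ (Theorem 5.3).

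The estimator is built by peeling. Given a dimension $j$ and two scales $t,\rho$, we delete a point unless the cloud fills, at resolution $t$, a $j$-dimensional sheet through it of radius $\rho$ and curvature about $1/\rho$. We repeat until nothing changes and call what remains the *core*. A hole in a sheet grows under this process, so at the relevant scales a nonempty core covers all of $M$. We select the nonempty core with the largest number $(\rho/t)^j$ of cells per sheet, and take a local convex hull of it.

Section 6 shows that two features of Theorem 1.1 are necessary. If outliers may replace observations, no adaptive estimator tolerates $o(n)$ of them. Also, when $\eta>0$, the clutter level $m_{D-1}(n)$ is optimal for an unknown dimension, while for a known dimension the optimal level is $m_d(n)$.

### Related work

The clutter model was introduced in [GPVW12], with uniform clutter and a fixed proportion of inliers. Aamari and Levrard [AL18] gave a computable minimax estimator in that model. Both papers count points in thin slabs, as we do, and both tune their procedures with the parameters of the model.

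Aamari and Knop [AK20] study adversarial statistical queries of tolerance $\varepsilon$, with known parameters. They reach accuracy $\varepsilon^{2/(d+1)}$ and prove a lower bound $\varepsilon^{2/d}$. Our bound has the exponent $2/d$ in $k/n$, although our procedure is not a statistical query algorithm. Their propagation algorithm uses connectedness in a way related to our Proposition 3.3.

The parameter-free denoising method of [BDWW15] returns a subset of the cloud, so its accuracy is limited by the spacing of the sample. In pointwise density estimation, Liu and Gao [LG19] proved that one cannot adapt to both smoothness and an arbitrary contamination.

Local convex hulls and their geometric estimates are taken from [Div20]. Peeling imitates the cores of a graph [Sei83]. Chains of well-filled strips are used for detection in [ADH06], and the power of $n$ in $m_d(n)$ is that of the connect-the-dots problem [ADHT05]. To our knowledge, no earlier manifold estimator is minimax adaptive in the presence of outliers.

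## 2 Background on submanifolds and reach

Balls are closed. We write $M^\delta$ for the set of points within distance $\delta$ of $M$, $\tau$ for the reach of $M$, and $\pi_M$ for the nearest point projection. For a linear subspace $T$, $\pi_T$ is the orthogonal projection on $T$, $\pi_T^\perp=\mathrm{id}-\pi_T$, and $\mathcal B_T(v,r)$ is a ball of $T$. For $y\in M$ we abbreviate $\pi_{T_yM}$ as $\pi_y$. The angle between subspaces of equal dimension is
$$\angle(T,T')=\|\pi_T-\pi_{T'}\|=\|\pi_{T'}^\perp\pi_T\|.$$
The $t$-convex hull $\operatorname{Conv}(t,A)$ is the union of the convex hulls of the subsets of $A$ that fit in a ball of radius $t$.

The following facts can be found in [Fed59, Theorems 4.8 and 4.18] and in [Div20, Lemmas 2.1–2.3 and 3.2 and their proofs].

**Lemma 2.1.** *Let $y,z\in M$.*

1. *$|\pi_y^\perp(z-y)|\le|z-y|^2/(2\tau)$.*
2. *If $\xi\perp T_yM$ and $|\xi|<\tau$, then $\pi_M(y+\xi)=y$. For $\delta<\tau$, the map $\pi_M$ is $\tau/(\tau-\delta)$-Lipschitz on $M^\delta$.*
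3. *If $|y-z|\le\tau/2$, then $\|\pi_y-\pi_z\|\le2|y-z|/\tau$.*
4. *The map $p\mapsto\pi_y(p-y)$ is injective on $M\cap\mathcal B(y,\tau/4)$. Every $v\in T_yM$ with $|v|\le\tau/4$ is the image of some $p\in M$ with $|p-y|\le8|v|/7$.*
5. *If $V\subset M$ lies in a ball of radius $s$, then $\operatorname{Conv}(V)\subset M^{s^2/\tau}$.*
6. *For $s<\tau/4$, the volume of $M\cap\mathcal B(y,s)$ lies between $\alpha_d(47s/48)^d$ and $\alpha_d(13s/12)^d$.*

Unless stated otherwise, constants depend only on the parameters, and $C$ may change from line to line. Point 6 implies that
$$\mu(\mathcal B(x,s))\le Cs^d\qquad\text{for all }x\in\mathbb R^D,\ s>0.\tag{2.1}$$
We also need [Div20, Lemma 3.6].

**Lemma 2.2.** *Let $V\subset T$ be finite. If every point of $\mathcal B_T(v,r)$ is within distance $r$ of $V$, then $v\in\operatorname{Conv}(V)$.*

*Proof.* Otherwise some unit vector $e\in T$ satisfies $\langle e,z-v\rangle<0$ for all $z\in V$, and then $d(v+re,V)>r$. ∎

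## 3 Approximation of manifolds with cores

Fix an integer $\ell\ge1$. The estimator of Theorem 1.1 uses $\ell=\lceil\ln N\rceil$. Given scales $t,\rho>0$, a point $x$, a subspace $T$ and $v\in T$, the *cell over $v$* is
$$\mathsf C(x,T,v)=\Big\{z:\ |\pi_T(z-x)-v|\le t,\quad |\pi_T^\perp(z-x)|\le\frac{|\pi_T(z-x)|^2+t^2}{\rho}\Big\}.$$
The cell is *central* if $|v|\le2t$.

**Definition 3.1.** A finite cloud $A$ is *$(j,t,\rho)$-stable* if each $x\in A$ has a $j$-dimensional subspace $T_x$ such that $\mathsf C(x,T_x,v)$ contains at least $\ell$ points of $A$ for every $v\in\mathcal B_{T_x}(0,\rho)$.

A union of stable subclouds of $\mathcal X$ is stable. Hence there is a largest one, possibly empty, which we denote by $\operatorname{Core}_j(t,\rho)$.

We first study stable clouds deterministically. The next lemma says that a point surrounded by points close to $M$ is itself close to $M$.

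**Lemma 3.2.** *Let $0<r\le\tau/9$, let $\epsilon,\delta\ge0$ satisfy $\epsilon+\delta\le r$, and let $Z\subset M^\delta$ be finite. Let $x\in\mathbb R^D$ and let $T$ be a nonzero subspace. Assume that for each $v\in\mathcal B_T(0,2r)$ there is $z_v\in Z$ with*
$$|\pi_T(z_v-x)-v|\le r,\qquad|\pi_T^\perp(z_v-x)|\le\epsilon.$$
*Then, with $y=\pi_M(x)$,*
$$d(x,M)\le\epsilon+\delta+\frac{9r^2}\tau,\qquad\|\pi_y^\perp\pi_T\|\le\frac{2(\epsilon+\delta)}r+\frac{27r}\tau.$$

*Proof.* By Lemma 2.2, some convex combination $\bar z$ of the points $z_v$ with $|v|\le r$ satisfies $\pi_T(\bar z-x)=0$. Thus $|\bar z-x|\le\epsilon$. The projections of these points on $M$ lie in $\mathcal B(x,3r)$. The same combination of the projections is within $\delta$ of $\bar z$, and within $9r^2/\tau$ of $M$ by Lemma 2.1(5). This proves the first bound. In particular $d(x,M)\le2r$, so $y$ is well defined.

Let $\theta=\|\pi_y^\perp\pi_T\|$ be attained at the unit vector $e\in T$, and let $z=z_{2re}$. Then
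$$|\pi_y^\perp\pi_T(z-x)|\ge2r\theta-r\theta=r\theta.$$
We also have $|\pi_M(z)-y|\le\delta+3r+\epsilon+2r\le6r$. Lemma 2.1(1) therefore gives
$$r\theta\le\epsilon+|\pi_y^\perp(z-x)|\le\epsilon+\delta+18r^2/\tau+d(x,M).$$
Inserting the first bound gives the second. ∎

A point $x$ of a stable cloud $A$ is *anchored* if each of its central cells meets $A\cap M^\gamma$.

**Proposition 3.3.** *Let $A$ be a nonempty $(d,t,\rho)$-stable cloud whose unanchored points are covered by $L\ge0$ balls of radius $8t$. Put*
$$\sigma=\min(\rho,\tau,t^2/\gamma),\qquad r=10t(1+L)^{1/d},$$
*with $t^2/0=\infty$, and assume that $r\le\sigma/1000$.*

1. *Anchored points lie in $M^{20t^2/\sigma}$.*
2. *Every $x\in A$ satisfies $d(x,M)\le19r^2/\sigma$ and $\angle(T_x,T_{\pi_M(x)}M)\le47r/\sigma$.*
3. *Every point of $M$ is within distance $2t$ of $\pi_M(A)$.*
4. *$d_H(\operatorname{Conv}(3t,A),M)\le30r^2/\sigma$.*

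*Proof.* **Point 1.** Apply Lemma 3.2 at scale $t$, with $\epsilon=10t^2/\sigma$ and $\delta=t^2/\sigma$.

**Point 2.** Let $x\in A$, $T=T_x$ and $v\in\mathcal B_T(0,2r)$. Map the $L$ balls to $T$ by $z\mapsto\pi_T(z-x)$ and enlarge their radii to $9t$. Since $(r-t)^d>L(9t)^d$, some $v'\in\mathcal B_T(v,r-t)$ lies outside the enlarged balls.

As $|v'|\le3r\le\rho$, the cell over $v'$ contains a point $z\in A$. It lies in none of the $L$ balls, so it is anchored. It also satisfies
$$|\pi_T(z-x)-v|\le r,\qquad|\pi_T^\perp(z-x)|\le(9r^2+t^2)/\sigma.$$
Lemma 3.2 applies at scale $r$, with $\epsilon+\delta=(9r^2+21t^2)/\sigma\le10r^2/\sigma$, and gives both bounds.

**Point 3.** Put $\Delta=19r^2/\sigma$, so that $\Delta\le2\cdot10^{-5}\tau$. Let $x\in A$, $y=\pi_M(x)$, and let $p\in M$ satisfy $|p-y|\le2t$. Put $T=T_x$ and $v=\pi_T(p-y)$. By Point 2 and Lemma 2.1(1),
$$|p-y-v|\le\frac{2t^2}\tau+\frac{94tr}\sigma\le\frac{95tr}\sigma.\tag{3.1}$$
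Choose $z\in A$ in the cell over $v$, and let $p'=p+\pi_p^\perp(x-y)$. Since $\pi_y(x-y)=0$,
$$z-p'=(z-x-v)-(p-y-v)+(\pi_p-\pi_y)(x-y).$$
The three terms have norms at most $t+10t^2/\rho$, $0.095t$ and $4t\Delta/\tau$. Hence $|z-p'|\le1.1t$. Both $z$ and $p'$ lie in $M^\Delta$, and $\pi_M(p')=p$. Lemma 2.1(2) gives $|\pi_M(z)-p|<2t$.

It follows that the continuous function $d(\cdot,\pi_M(A))$ never takes the value $2t$ on $M$. It vanishes somewhere and $M$ is connected, so it stays below $2t$.

**Point 4.** Given $p\in M$, use Point 3 to choose $x,y,T,v$ as above. Consider the points $z\in A$ in the cells over $\mathcal B_T(v,t)$. They satisfy
$$|\pi_T(z-x)-v|\le2t,\qquad|\pi_T^\perp(z-x)|\le17t^2/\rho,$$
so they lie in $\mathcal B(x+v,3t)$. By Lemma 2.2, their convex hull passes within $17t^2/\rho$ of $x+v$. With (3.1) and $t\le r/10$, we obtain
$$d(p,\operatorname{Conv}(3t,A))\le17t^2/\rho+\Delta+95tr/\sigma\le30r^2/\sigma.$$
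Conversely, if $V\subset A$ lies in a ball of radius $3t$, then $\pi_M(V)$ lies in a ball of radius $3t+\Delta\le r$. By Lemma 2.1(5), every point of $\operatorname{Conv}(V)$ is within $\Delta+r^2/\tau\le20r^2/\sigma$ of $M$. ∎

The scale $r$, which will depend on the number of outliers, appears only in the analysis. The proposition also does not require $A$ to contain all the inliers. These two facts make adaptation possible.

We now turn to random clouds. A *slab* is a set
$$\{z:|\pi_T(z-x)|\le a,\ |\pi_T^\perp(z-x)|\le a'\}.$$
Balls are slabs with $T=\mathbb R^D$. Put
$$t_0=200\Big(\frac{\ell}{\alpha_df_{\min}n}\Big)^{1/d}.$$
The next lemma concerns the sample before the adversary acts. It is proved in Appendix A.

**Lemma 3.4.** *Assume that $\ell\ge\ln(n+m)$ and $t_0<\tau_{\min}$. There are $c_1=c_1(D)>0$ and an event $E$ of probability at least $1-Cn^{-3}$ on which the following hold.*

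1. *Every ball of radius $t_0/2$ centered on $M$ contains at least $2\ell$ inliers.*
2. *Every slab $S$ with $n\mu(S)\le c_1\ell$ contains fewer than $\ell/4$ inliers.*
3. *Every slab $S$ with $m\nu(S)\le c_1\ell$ contains fewer than $\ell/4$ clutter points.*

**Lemma 3.5.** *Let $t_0\le t\le\rho\le\tau/8$ and $\gamma\le t^2/(8\rho)$. On $E$, the moved inliers form a nonempty $(d,t,\rho)$-stable cloud. This remains true if at most $\ell$ of them are deleted.*

*Proof.* Let $x$ be an inlier with original position $y$, and put $T=T_yM$. For $v\in\mathcal B_T(0,\rho)$, let $p\in M$ be given by Lemma 2.1(4). At least $\ell$ surviving inliers $x'$ have an original position $y'\in\mathcal B(p,t/2)$.

For each of them, $v'=\pi_T(x'-x)$ satisfies $|v'-v|\le t/2+2\gamma\le3t/4$. Hence
$$|y'-y|\le\tfrac87|v|+\tfrac t2\le\tfrac32(|v'|+t).$$
By Lemma 2.1(1),
$$|\pi_T^\perp(x'-x)|\le\frac{9(|v'|^2+t^2)}{4\tau}+2\gamma\le\frac{|v'|^2+t^2}\rho.$$
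Thus $x'$ is in the cell over $v$. ∎

## 4 Selection procedure for the cores

A stable sheet contains at least $\ell(\rho/t)^j$ points. For bounded $\rho$, diffuse clutter needs about $\ell(\rho/t)^{2D-j}$ points to fill its central cells. Each of these quantities measures how hard the sheet is to counterfeit, and each gives a selection rule.

**Definition 4.1.** Let $t$ and $\rho$ range over the powers of two in $[N^{-2},N]$, where $N$ is the size of the observed cloud. Among the triples with $\operatorname{Core}_j(t,\rho)\ne\emptyset$, let $(\hat d,\hat t,\hat\rho)$ maximize $(\rho/t)^{w(j)}$, with ties broken in a fixed order. The range of $j$ and the weight $w$ are given in the table below. Set
$$\hat M=\operatorname{Conv}\big(3\hat t,\operatorname{Core}_{\hat d}(\hat t,\hat\rho)\big).$$
If all cores are empty, set $\hat M=\mathcal X$.

Write $m_j(n,\ell)=\ell\,(n/\ell)^{(2D-j)/j}$, so that $m_j(n)=m_j(n,\ln n)$.

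| Rule | Range of $j$ | $w(j)$ | Condition in Theorem 4.2 |
|---|---|---|---|
| I | $1,\dots,D-1$ | $j$ | $m\le c\,m_{D-1}(n,\ell)$ |
| II | $1,\dots,D-1$ | $2D-j$ | $m\le c\,m_d(n,\ell)$ and $k\le c\,n^{1/(2d)}$ |
| III | $j=d$ | $j$ | $m\le c\,m_d(n,\ell)$ |

Rule I gives the estimator of Theorem 1.1. Only Rule III uses the dimension. We state the result for a general $\ell$ and a slightly stronger adversary.

**Theorem 4.2.** *There are $c,C>0$ such that the following holds. Let $\ell\ge\ln(n+m)$ and $k+\ell\le cn$, and assume the condition of the chosen rule. Let the adversary move each inlier by at most $\gamma\le\eta(\ell/n)^{2/d}$, delete at most $\ell$ points and add at most $k$ points. Then, on $E$, whatever the adversary does,*
$$\hat d=d,\qquad C^{-1}\le\hat\rho\le16R,\qquad C^{-1}\le\frac{\hat t}{(\ell/n)^{1/d}}\le C,$$
*and*
$$d_H(\hat M,M)\le C\Big(\frac{k+\ell}n\Big)^{2/d}.$$
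*Moreover, every point $x$ of the selected core satisfies $\angle(T_x,T_{\pi_M(x)}M)\le C((k+\ell)/n)^{1/d}$.*

*Proof.* Put $h=(\ell/n)^{1/d}$. The constant $c$ is chosen last, and no other constant depends on it. Taking $c$ small makes $h$ small and $n$ large. In particular, we may assume that $\gamma\le R$ and $N\ge n/2$.

**Step 1: the selected score is large.** Let $\rho_0$ be the largest power of two with $\rho_0\le\tau_{\min}/8$ and $8\eta h^2\rho_0\le t_0^2$. It depends only on the parameters. Let $t_1$ be the power of two in $[t_0,2t_0)$. Both belong to the grid, and $\operatorname{Core}_d(t_1,\rho_0)$ is nonempty by Lemma 3.5.

Denote the selected triple by $(j,t,\rho)$ and its core by $A$, and put $q=\rho/t$. Comparing the two scores gives
$$q\ge c_2\,(n/\ell)^{w(d)/(d\,w(j))}\tag{4.1}$$
for some $c_2>0$. Up to constant factors, this yields the following lower bounds.

- Under Rule I, $\ell q^j\gtrsim n$ and $\ell q^{2D-j}\gtrsim m_j(n,\ell)\ge m_{D-1}(n,\ell)$.
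- Under Rule II, $\ell q^{2D-j}\gtrsim m_d(n,\ell)$. Also $\ell q^j\gtrsim n^{1/(2d)}$, because $\frac{2D-d}{d}\cdot\frac j{2D-j}\ge\frac1{2d}$.
- Under Rule III, $\ell q^j\gtrsim n$ and $\ell q^{2D-j}\gtrsim m_d(n,\ell)$.

Thus, for any prescribed $\zeta>0$, a small enough $c$ ensures that
$$k\le\zeta\ell q^j,\qquad m\le\zeta\ell q^{2D-j},\qquad q\ge1/\zeta.\tag{4.2}$$
Below, $\zeta$ is small in terms of the parameters.

**Step 2: $\rho\le16R$.** Suppose not, and take $x\in A$ and $T=T_x$. The inliers and clutter points lie in $\mathcal B(0,2R)$. The map $z\mapsto\pi_T(z-x)$ therefore sends them into a ball $\mathcal B_T(a,\rho/8)$.

Choose a unit vector $e\in T$ with $\langle e,a\rangle\le0$. The ball $\mathcal B_T(3\rho e/4,\rho/4)$ is at distance at least $\rho/2$ from $a$, so the cells over it contain only outliers. Each contains at least $\ell$ of them. Integrating this count over $v$ gives $\ell(\rho/4)^j\le kt^j$, which contradicts (4.2).

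**Step 3: few points are unanchored.** The central cells of $x\in A$ lie in the slab
$$S_x=\{z:|\pi_{T_x}(z-x)|\le3t,\ |\pi_{T_x}^\perp(z-x)|\le10t^2/\rho\}\subset\mathcal B(x,4t).$$
Its volume is at most $C\rho^Dq^{-(2D-j)}$. By Step 2 and (4.2), $m\nu(S_x)\le C\zeta\ell\le c_1\ell$. So $S_x$ contains fewer than $\ell/4$ clutter points.

Call $x$ *clean* if $\mathcal B(x,4t)$ contains fewer than $\ell/2$ outliers. Each central cell of a clean point contains more than $\ell/4$ inliers belonging to $A$. In particular, clean points are anchored.

Take a maximal family of points of $A$ that are not clean and are more than $8t$ apart. Their balls of radius $4t$ are disjoint, so the family has $L\le2k/\ell$ members. The balls of radius $8t$ around them cover all the points of $A$ that are not clean.

At least one point is clean. Otherwise, stability would imply that a $j$-dimensional ball of radius $\rho$ is covered by $L$ balls of radius $9t$. This gives $q^j\le9^jL$, which contradicts (4.2). Fix a clean point $x$.

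**Step 4: $t$ is not too small.** The ball $\mathcal B(x,4t+\gamma)$ contains the original positions of more than $\ell/4$ inliers. Lemma 3.4(2) and (2.1) give $4t+\gamma\ge h/C$. Since $\gamma\le\eta h^2$ and $h$ is small, we obtain, using Step 2 for the second inequality,
$$t\ge c_3h,\qquad\gamma\le Ct^2/\rho.\tag{4.3}$$

**Step 5: $j=d$.** Apply Lemma 3.2 to $x$ at scale $t\le16R/q$, with $\epsilon+\delta=10t^2/\rho+\gamma\le Ct/q$. It gives $\|\pi_y^\perp\pi_{T_x}\|\le C/q<1$. Hence $\pi_y$ is injective on $T_x$, and $j\le d$.

Next, enlarge both widths of $S_x$ by $\gamma$. By (4.3), the new slab is covered by $Cq^j$ balls of radius $t^2/\rho=\rho/q^2$. By (2.1) and Step 2, its $\mu$-mass is at most $Cq^{j-2d}$. It contains the original positions of more than $\ell/4$ inliers, so Lemma 3.4(2) gives
$$q^{2d-j}\le Cn/\ell.\tag{4.4}$$
Suppose that $j<d$. The quantity $w(d)(2d-j)-d\,w(j)$ equals $2d(d-j)$ under Rule I and $2(D-d)(d-j)$ under Rule II. It is positive in both cases, so (4.1) contradicts (4.4) once $n/\ell$ is large. Hence $j=d$.

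**Step 6: conclusion.** Now (4.1) reads $\rho/t\ge c_2/h$. Together with Step 2 and (4.3), it gives $t\le16Rh/c_2$ and $\rho\ge c_2c_3$. In the notation of Proposition 3.3, we therefore have $\sigma\ge1/C$ and $r\le C((k+\ell)/n)^{1/d}$. For small $c$ we get $r\le\sigma/1000$, and the proposition gives the remaining claims. ∎

## 5 Adaptive estimation with the selected scales

From now on $\ell=\lceil\ln N\rceil$, unless stated otherwise. For lower bounds we must exclude degenerate models. Let $\omega_d$ be the volume of the unit sphere $\mathbb S^d$. We assume that, in a suitable unit of length,
$$\tau_{\min}<1,\qquad f_{\min}<1/\omega_d<f_{\max},\qquad R\ge10,\qquad b\ge2/\operatorname{Vol}\mathcal B(0,R).\tag{H}$$
The following bound is proved in Appendix B.

**Proposition 5.1.** *Under (H), there is $c'>0$ such that, for $n$ large, all $m\ge0$ and all $k\le n$, every estimator has risk at least $c'((k+\ln n)/n)^{2/d}$.*

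The next theorem, together with Section 7, proves Theorem 1.1.

**Theorem 5.2.** *There are $c,C>0$ such that (1.2) holds for all $n\ge2$ in each of the following cases.*

1. *Rule I is used and $m\le c\,m_{D-1}(n)$.*
2. *Rule II is used, $m\le c\,m_d(n)$ and $k\le c\,n^{1/(2d)}$.*
3. *Rule III is used and $m\le c\,m_d(n)$.*

*Proof.* The loss is at most $2R$, so we may assume that $(k+\ln n)/n$ is below any prescribed constant. Then $N\le n^{2D}$, and $\ln(n+m)\le\ell\le3D\ln n$. Hence $m_j(n,\ell)$ and $m_j(n)$ agree up to factors depending on $D$, and Theorem 4.2 applies. The complement of $E$ contributes at most $Cn^{-3}$ to the risk. ∎

In particular, consider an $N$-sample from Huber's mixture $(1-\varepsilon)\mu+\varepsilon Q$, where $\varepsilon$ and $Q$ are arbitrary and unknown. Conditioning on the number of draws from $Q$ shows that Rule I has risk at most $C(\varepsilon+\ln N/N)^{2/d}$.

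We next show that the form of the constant in (1.1) survives contamination.

**Theorem 5.3.** *There is a numerical constant $c_0$ with the following property. Let $d\ge1$, fix $\mu\in\mathcal Q$, and let $\eta=0$, $m=O(n)$ and $k=o(n)$. For $n$ large enough, depending on $\mu$, the parameters and the two sequences, Rule I satisfies*
$$\mathbb E\big[d_H(\hat M,M)\wedge2R\big]\le\frac{c_0}{\tau_{\min}}\Big(\frac{k+\ln n}{\alpha_df_{\min}n}\Big)^{2/d}$$
*for every admissible $\nu$ and every adversary.*

*Proof.* We may assume that $\tau_{\min}=\tau$ and that $f_{\min}$ is the essential infimum of the density $f$. Theorem 4.2 applies for large $n$. We work on $E$ and keep the notation of its proof. Note that $r\to0$ and that $\sigma$ stays bounded below.

Say that $\mathsf P(s)$ holds if, for all $y\in M$ and $v\in T_yM$ with $|v|\le s$, there is $z\in M$ with
$$\pi_y(z-y)=v,\qquad|\pi_y^\perp(z-y)|\le|v|^2/s.$$
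By Lemma 2.1(1) and (4), $\mathsf P(s)$ holds for $s\le\tau/4$. It fails for $s>\operatorname{diam}M$. Let $\rho_M\ge\tau/8$ be the largest power of two for which it holds.

**Step 1: $\hat\rho\le\rho_M$ for large $n$.** Otherwise, since $\hat\rho\le16R$, there is a sequence of outcomes in $E$, with $n\to\infty$, along which $\hat\rho$ equals a fixed power of two $s>\rho_M$.

Fix $y\in M$ and $v\in T_yM$ with $|v|\le s$. Proposition 3.3 gives core points $x_n\to y$ with $\pi_{T_{x_n}}\to\pi_y$. Choose a core point $z_n$ in the cell of $x_n$ over $\pi_{T_{x_n}}v$. Then $d(z_n,M)\to0$, and any limit point $z$ satisfies the two conditions above. Thus $\mathsf P(s)$ holds, a contradiction.

**Step 2: the inliers are $(d,t_1,\rho_M/2)$-stable for large $n$.** Let $y$ be an inlier and let $v\in T_yM$ satisfy $|v|\le\rho_M/2$. Let $z$ be given by $\mathsf P(\rho_M)$. The ball $\mathcal B(z,t_1/2)$ contains at least $\ell$ inliers $z'$, and $v'=\pi_y(z'-y)$ satisfies $|v'-v|\le t_1/2$.

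Suppose first that $|v|\le\tau/10$. Both $z'$ and the point attached to $v'$ by $\mathsf P(\rho_M)$ lie within $2|v|+t_1\le\tau/4$ of $y$. They coincide by Lemma 2.1(4), so $|\pi_y^\perp(z'-y)|\le|v'|^2/\rho_M$.

If $|v|>\tau/10$, then, since $t_1\to0$,
$$|\pi_y^\perp(z'-y)|\le|v|^2/\rho_M+t_1/2\le2|v'|^2/\rho_M.$$
In both cases $z'$ is in the cell over $v$. As $\hat d=d$, comparing scores and using Step 1 gives
$$\hat\rho/\hat t\ge\rho_M/(4t_0),\qquad\hat t\le4t_0.\tag{5.1}$$

**Step 3: a lower bound on $\hat t$.** As in [Div20, Lemma 4.9], we look at the regions of low density. Put
$$s_n=\Big(\frac{e^{-16}\ell}{\alpha_df_{\min}n}\Big)^{1/d},\qquad G_n=\{p\in M:\mu(\mathcal B(p,s_n))\le2f_{\min}\alpha_ds_n^d\}.$$
Lebesgue's differentiation theorem and Fatou's lemma give
$$\liminf\operatorname{Vol}(G_n)\ge\operatorname{Vol}\{f<2f_{\min}\}>0.$$
For $p\in G_n$, Chernoff's bound shows that $\mathcal B(p,s_n)$ contains at least $\ell/4$ inliers with probability at most $(8e^{-15})^{\ell/4}\le n^{-3}$. Let $G_n'$ be the set of $p\in G_n$ for which this ball contains fewer than $\ell/4$ inliers. By Fubini's theorem and Markov's inequality, $\operatorname{Vol}(G_n')\ge\operatorname{Vol}(G_n)/2$ with probability at least $1-2n^{-3}$. Assume that this holds.

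Since $\pi_M$ is 2-Lipschitz on $A$, the projections of the core points that are not clean are covered by $L$ balls of radius $16\hat t$. The part of $M$ within $2\hat t$ of these projections has volume $O(L\hat t^d)=O(k/n)=o(1)$. By Proposition 3.3(3), some $p\in G_n'$ is therefore within $2\hat t$ of $\pi_M(x)$ for a clean point $x$.

By Proposition 3.3(1), $d(x,M)\le\hat t$. So $\mathcal B(p,7\hat t)$ contains $\mathcal B(x,4\hat t)$, and hence more than $\ell/4$ inliers. This forces
$$7\hat t>s_n\ge e^{-16}t_0/200.$$

Combining this with (5.1), we get $\sigma=\min(\hat\rho,\tau)\ge\tau/C_0$ for a numerical $C_0$. Also $r\le40t_0(1+2k/\ell)^{1/d}$ and $\ell\sim\ln n$. Proposition 3.3(4) now gives the stated bound. The exceptional events contribute $O(n^{-3})$, which is negligible. ∎

## 6 Limits of adaptation

We first consider an adversary who *replaces* $k$ points of a clean $n$-sample. If $k$ is known, Theorem 4.2 with $\ell=k+\lceil\ln n\rceil$ gives the rate (1.2), adaptively in all the parameters. If $k$ is unknown, the tentacle obstruction is real.

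For a smooth $F:\mathbb S^d\to[0,1]$, let $\mu_F$ be the image of the uniform law on $\mathbb S^d\subset\mathbb R^D$ under $u\mapsto(1+F(u))u$, and let $M_F$ be its support.

**Proposition 6.1.** *Suppose that $\hat M$ is consistent in probability on clean samples, for each law of each model $\mathcal Q^d_{\tau_{\min},f_{\min},f_{\max}}$. Then there is a sequence $k_n=o(n)$ such that an adversary replacing at most $k_n$ points of a uniform sample of $\mathbb S^d$ achieves $\mathbb P(d_H(\hat M,\mathbb S^d)\ge1/2)\to1$.*

*Proof.* Fix $\varepsilon>0$. Take $F$ with maximum $1$, supported in a cap of mass at most $\varepsilon/2$. The law $\mu_F$ belongs to some model, and $d_H(M_F,\mathbb S^d)=1$.

With probability tending to one, at most $\varepsilon n$ points fall in the cap. Replacing each such $u$ by $(1+F(u))u$ turns the sample into one from $\mu_F$, on which $\hat M$ converges to $M_F$. Letting $\varepsilon$ tend to zero slowly enough with $n$ proves the claim. ∎

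Next, the clutter level $m_d(n)$ of Rules II and III is optimal. Let $U$ be the uniform law on $\mathcal B(0,R)$.

**Proposition 6.2.** *Assume (H) and $\eta>0$. There is $C$ such that, for $n$ large and $m\ge Cm_d(n)$, every estimator satisfies $\mathcal R_{n,m,0}(\hat M)\ge1/2$.*

*Proof.* Let $S_0,S_1\subset\mathcal B(0,5)$ be unit $d$-spheres at Hausdorff distance at least $1$. Let $\lambda_i$ be the uniform law on the tube $S_i^\gamma$. By symmetry, its projection on $S_i$ is uniform. The adversary can thus give the law $\lambda_i$ to uniform inliers on $S_i$.

Under hypothesis $i$, take $M=S_i$ and $\nu=\frac nm\lambda_{1-i}+(1-\frac nm)U$. The density of $\nu$ is at most $C'n\gamma^{-(D-d)}/m+b/2$, which is at most $b$ for $C$ large. The cloud has the same law under both hypotheses, and the triangle inequality concludes. ∎

Finally, no estimator combines the guarantees of Rules I and II.

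**Proposition 6.3.** *Let $d<d'<D$. Fix parameters in dimension $d'$ that satisfy (H), with noise constant $\eta'>0$. Suppose that, for some $c'>0$, the risk $\mathcal R_{n',m',k'}(\hat M)$ in this model tends to zero whenever $n'\to\infty$, $k'=o(n')$ and $m'\le c'm_{d'}(n')$.*

*Then, in dimension $d$, for parameters satisfying (H) with the same $R$ and with $b$ large enough, $\liminf\mathcal R_{n,m,0}(\hat M)\ge1$ whenever $n\to\infty$ and $m/m_{d'}(n)\to\infty$.*

*Proof.* Define $n'\to\infty$ by $m=\frac{c'}2m_{d'}(n')$. Then $n=o(n')$ and $n'=o(m)$. Let $S,S'\subset\mathcal B(0,5)$ be unit spheres of dimensions $d$ and $d'$, at Hausdorff distance at least $1$. Let $\lambda'$ be the uniform law on the tube of width $\frac{\eta'}2(\ln n'/n')^{2/d'}$ around $S'$.

Take $\mu$ uniform on $S$ and $\nu=\frac{n'}m\lambda'+(1-\frac{n'}m)U$. By the choice of $n'$, the density of $\nu$ is bounded by a constant $b$.

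With probability tending to one, the number $k'$ of inliers is at most $2n$. Condition on such a value, and put $\kappa=(n+m-k')/m=1+o(1)$. The cloud then has the law of an admissible cloud in dimension $d'$. Its manifold is $S'$, its expected numbers of inliers and clutter points are $\kappa n'$ and $\kappa(m-n')$, and its $k'=o(n')$ outliers lie on $S$. Hence $\hat M$ converges in probability to $S'$, whereas the true manifold is $S$. ∎

Taking $d'=D-1$, and using Proposition 6.2 when $d=D-1$, we see that the order $m_{D-1}(n)$ in Theorem 1.1 cannot be increased for any $d$.

## 7 Computational considerations

To compute a core, start from $A=\mathcal X$ and repeatedly delete a point that fails the condition of Definition 3.1 relative to the current $A$. No point of the core is ever deleted, and the final cloud is stable, so it is the core. This takes at most $N^2$ tests for each of the $O(D\ln^2N)$ triples.

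Each test has the form "there is a projection matrix $\pi_T$ such that, for all $v\in\mathcal B_T(0,\rho)$, the cell contains at least $\ell$ points". It involves $D^2+D$ real variables and $O(N+D^2)$ polynomials of bounded degree, whose signs are combined by a Boolean function computable in polynomial time. For a fixed number of variables, such sentences are decidable with polynomially many arithmetic operations [Ren92, Theorem 1.1].

By Carathéodory's theorem, $\hat M$ is a union of simplices with at most $D+1$ vertices, which can be listed in polynomial time. All the decisions are semialgebraic in the data, so $\hat M$ is measurable.

## 8 Discussion and further works

Adding arbitrary points to a sample does not prevent minimax adaptation: a single estimator attains the optimal rate for every number of outliers and every value of the parameters. Replacing points does prevent it.

Three limitations remain. The exponent of our running time grows with $D$, so the procedure is much less practical than that of [Div20]. As in that paper, we do not control the topology of $\hat M$. Finally, the lower bounds on the clutter level use $\eta>0$ and an unknown clutter law, and we do not claim that they hold for noiseless inliers or for a known law. The optimality of the rate (1.2) needs neither assumption.

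## A Proof of Lemma 3.4

A maximal $t_0/4$-separated subset of $M$ has at most $Cn$ points, by Lemma 2.1(6). Every ball in Point 1 contains a ball of radius $t_0/4$ centered at one of them. The number of inliers in this smaller ball is binomial, with mean at least $nf_{\min}\alpha_d(t_0/5)^d\ge40\ell$. By Chernoff's bound, it is below $2\ell$ with probability at most $e^{-5\ell}\le n^{-5}$. A union bound proves Point 1.

For Point 2, we symmetrize with a large ghost sample, as in [KPW92]. Slabs are defined by two quadratic inequalities, so their VC dimension is at most some $V=V(D)$. Fix an integer $K\ge32e^{4(V+3)}$, and put $c_1=1/(4K)$ and $N_0=n+m$. By slightly enlarging the slabs, it suffices to treat a countable family of slabs with $n\mu(S)\le\ell/(2K)$.

Draw $(K-1)N_0$ further labelled points from the same mixture. Suppose that some slab of the family contains at least $\ell/4$ original inliers. By Markov's inequality, with conditional probability at least $1/2$ it contains at most $\ell$ ghost inliers.

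Now condition on the pooled sample. The original sample is a uniform subset of size $N_0$. By Sauer's lemma, slabs cut out at most $(KN_0+1)^V$ sets of inliers. Consider such a set, of size $s$. For both events above to occur, at least $a=\lceil\max(\ell/4,s-\ell)\rceil$ of its elements must be original. Since $s\le5a$, this has probability at most
$$\binom saK^{-a}\le(32/K)^{a}\le(32/K)^{\ell/4}\le N_0^{-V-3}.$$
Point 2 therefore fails with probability at most $2(KN_0+1)^VN_0^{-V-3}\le Cn^{-3}$. The same proof, applied to the clutter points, gives Point 3. ∎

## B Lower bound on the minimax risk

We prove Proposition 5.1. Take $\nu=U$, leave the inliers unmoved, and use the laws $\mu_F$ of Section 6.

For small $\|F\|_{\mathcal C^2}$, the map $u\mapsto(1+F(u))u$ extends to a diffeomorphism of $\mathbb R^D$ that is $O(\|F\|_{\mathcal C^2})$-close to the identity in $\mathcal C^2$. By the stability of the reach under such maps [Fed59, Theorem 4.19], $M_F$ has reach at least $1-O(\|F\|_{\mathcal C^2})$. The density of $\mu_F$ is $(1+O(\|F\|_{\mathcal C^2}))/\omega_d$. Under (H), it follows that $\mu_F\in\mathcal Q$ when $\|F\|_{\mathcal C^2}$ is small enough.

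Fix a smooth $\phi:\mathbb R^{d+1}\to[0,1]$, supported in the unit ball, with $\phi(0)=1$. For $u\in\mathbb S^d$ and $s\le1$, let $F_{u,s}=as^2\phi((\cdot-u)/s)$. If $a\le1$ is a small enough constant, every sum of such bumps with disjoint supports gives a law in $\mathcal Q$. We couple all the samples by using the same labels, the same clutter and the same base points on $\mathbb S^d$.

**The term in $k$.** This is the usual two-point argument for contamination models [CGR18]. Let $1\le k\le n$. Choose $s\le1$ of order $(k/n)^{1/d}$ such that a cap of radius $s$ has mass at most $k/(2n)$. We compare $F=0$ with $F=F_{u,s}$.

With probability at least $1/2$, at most $k$ inliers have their base point in the cap. The adversary then adds, for each of them, the position it would have under the other hypothesis. It spends the remaining outliers on copies of the origin. On this event the two clouds coincide, while the manifolds are at distance at least $as^2$. The risk is therefore at least $as^2/4$.

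**The term in $\ln n$.** As in [KZ15], the logarithm comes from unsampled bumps. Choose $s$ of order $(\ln n/n)^{1/d}$ such that a cap of radius $s$ has mass at most $\ln n/(4n)$. Choose $J\asymp n/\ln n$ points $u_i$ that are $4s$-separated. Let $F=\sum_i\xi_iF_{u_i,s}$, with independent uniform $\xi_i\in\{0,1\}$, and put all outliers at the origin.

For large $n$, each cap contains the base point of no inlier with probability at least $n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some cap is empty with probability at least $1-n^{1/2}/J\ge1/2$.

Switching $\xi_i$ for the first empty cap leaves the cloud unchanged and moves the manifold by at least $as^2$. The Bayes risk is therefore at least $as^2/4$.

The larger of the two bounds is of order $((k+\ln n)/n)^{2/d}$. ∎
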